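# THE NUMBER OF TURNING BANDS NEEDED TO SIMULATE A GAUSSIAN FIELD AT SCATTERED SITES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many bands the turning-band method (TBM) needs to reproduce a Gaussian field at $N$ arbitrary sites of $\mathbb R^d$. A simulation is called faithful when the variance of every linear contrast of the sites is correct up to a factor $1\pm\varepsilon$. For fractional Brownian, Matérn and related fields, we show that $O(\sqrt N\log^{3/2}N)$ bands suffice in the plane and $O(N^{1-1/d}\log N)$ bands in dimension $d\ge3$, wherever the sites are. The bands are drawn independently from an explicit law which depends only on the sites. Both orders are exact for independent and identically distributed bands, and no other choice of bands can gain more than a factor $\log N$. In contrast, bands chosen without looking at the sites must number at least a constant times $N$. The upper bounds rest on a multiscale maximal inequality of Kakeya type, and the worst planar sites are built from a Besicovitch set. Up to logarithmic factors, the planar result extends to anisotropic fractional Brownian fields with a varying Hurst function and a topothesy function that may vanish.

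2020 *Mathematics Subject Classification.* 60G60; 60G22; 65C05; 42B25.

*Key words and phrases.* Turning bands; simulation; fractional Brownian field; anisotropy; irregular grids; Kakeya maximal function.

## 1. Introduction

The turning-band method (TBM) of Matheron (1973) simulates a field on $\mathbb R^d$ by a sum
$$X_n(x)=\sum_{i=1}^n\sqrt{\lambda_i}\,Y_i(x\cdot u_i),\tag{1}$$
where the $u_i$ are unit vectors, the $\lambda_i$ are weights and the $Y_i$ are independent processes on the line. It does not require the simulation sites to form a grid, which is one reason for its wide use in geostatistics. Biermé, Moisan and Richard (2015) adapted it to the anisotropic fractional Brownian fields (AFBF) of Bonami and Estrade (2003). They used exactly Gaussian band processes, and applied the method to irregular grids and deformed fields; see also Richard (2022).

The basic question about (1) is how large $n$ must be. The answers used in practice have grown from fifteen bands (Journel, 1974) to about a hundred (Tompson *et al.*, 1989) and then to many hundreds (Emery and Lantuéjoul, 2006). The theoretical analyses control one variance or covariance at a time (Mantoglou and Wilson, 1982; Gneiting, 1999; Biermé *et al.*, 2015), or the law of one given linear combination (Emery and Lantuéjoul, 2008). The same is true of the closely related slicing methods for kernel sums (Hertrich *et al.*, 2025).

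Such estimates say little about a simulated sample as a whole. The variance of a filter or of a kriging error results from cancellations between many covariances. It may be wrong by a large factor even when the semi-variogram is accurate everywhere. In this paper, we require *all* linear contrasts of the $N$ sites to have the right variance, up to a factor $1\pm\varepsilon$.

General results on sums of positive semidefinite matrices achieve this with $O(N/\varepsilon^2)$ bands (Batson *et al.*, 2012; de Carli Silva *et al.*, 2016). To our knowledge, no bound of smaller order was known for arbitrary sites. For a Gaussian sum of plane waves with given frequencies, the order $N$ cannot be improved, since each wave has a covariance matrix of rank at most two. A band carries a whole line of frequencies, and the question is how much this gains.

We show that the answer is governed by
$$\kappa_d(N)=\begin{cases}\sqrt{N\log N}&\text{if } d=2,\\ N^{1-1/d}&\text{if } d\ge3.\end{cases}\tag{2}$$
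When the bands are independent and identically distributed (i.i.d.), with a law adapted to the sites, the number needed in the worst case has exact order $\kappa_d(N)\log N$. For arbitrary bands, it is at least of order $\kappa_d(N)$. If the bands are chosen without looking at the sites, as with equally spaced or uniformly random directions, it is at least of order $N$.

We select bands by importance sampling, in the manner of Spielman and Srivastava (2011) for graphs and of Avron *et al.* (2017) for random Fourier features. The main work is to bound the importance of a direction $u$. We show that it is controlled by the largest number of well-separated sites in a thin slab orthogonal to $u$. At one fixed scale, the average of this number over $u$ is a classical quantity (Córdoba, 1977; Falconer, 1980; Oberlin and Stein, 1982). In particular, the order $\sqrt{N\log N}$ was found by Alon *et al.* (1989) for lines cutting disjoint unit discs. Scattered sites may cluster at as many as $N$ different scales, and we prove that the supremum over all scales obeys the same bound. When the spectral density vanishes on a cone, the usual smooth cutoffs are not available. We replace them by a band-limited cutoff obtained by kriging.

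## 2. The turning-band method at scattered sites

**2.1. Target fields.** Let $d\ge2$. We consider a centered Gaussian field $X$ on $\mathbb R^d$ with stationary increments and an even spectral density $f$, where $\int\min(1,|\xi|^2)f(\xi)\,d\xi<\infty$. Let $G\subset\mathbb R^d$ be a set of $N\ge2$ sites. For $a\in\mathbb R^G$ we write $\hat a(\xi)=\sum_{x\in G}a_xe^{-ix\cdot\xi}$, and we use the same sign for Fourier transforms of functions. The vector $a$ is a *contrast* if $\sum_xa_x=0$, and then
$$Q(a):=\operatorname{Var}\sum_{x\in G}a_xX(x)=\int_{\mathbb R^d}|\hat a(\xi)|^2f(\xi)\,d\xi .$$

We work under one of two assumptions.

**(H1)** There are a nonincreasing function $F:(0,\infty)\to(0,\infty)$ and a constant $K\ge1$ such that, for all $\xi\ne0$ and $\rho>0$,
$$K^{-1}F(|\xi|)\le f(\xi)\le KF(|\xi|),\qquad F(\rho)\le KF(2\rho).$$

This covers fractional Brownian fields and Matérn fields of any smoothness. It also covers AFBF with a constant Hurst function and a measurable topothesy function bounded away from $0$ and $\infty$.

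**(H2)** The dimension is $d=2$ and $f(\rho u)=c(u)\rho^{-2h(u)-2}$ for $\rho>0$ and $|u|=1$. As a function of the angle, $h$ has bounded variation and takes values in some $[H_1,H_2]\subset(0,1)$. The function $c$ is within constant factors of a bounded nonnegative function which is monotone on each of finitely many arcs covering the circle, and which is not almost everywhere zero.

This covers the elementary fields of Biermé *et al.* (2015), for which $c$ is the indicator of a cone, and the other AFBF displayed in that paper.

**2.2. Faithful designs.** Let $\sigma$ be the uniform probability on the unit sphere $\mathbb S$, and let $|\mathbb S|$ be the area of $\mathbb S$. In polar coordinates,
$$Q(a)=\int_{\mathbb S}Q_u(a)\,\sigma(du),\qquad Q_u(a)=\frac{|\mathbb S|}2\int_{\mathbb R}|\hat a(\rho u)|^2f(\rho u)|\rho|^{d-1}d\rho .\tag{3}$$
The band process in direction $u$ is the centered Gaussian process with stationary increments and spectral density $\frac12|\mathbb S|f(\rho u)|\rho|^{d-1}$. For an AFBF, it is a multiple of a fractional Brownian motion of index $h(u)$.

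A *design* with $n$ bands is a family $(u_i,\lambda_i)_{1\le i\le n}$ in $\mathbb S\times[0,\infty)$. It defines the Gaussian field (1), in which the $Y_i$ are independent band processes in the directions $u_i$. For $0<\varepsilon<1$, the design is *$\varepsilon$-faithful on $G$* if
$$(1-\varepsilon)Q(a)\le\sum_{i=1}^n\lambda_iQ_{u_i}(a)\le(1+\varepsilon)Q(a)\quad\text{for every contrast }a .\tag{4}$$
The middle term is the variance of $\sum_xa_xX_n(x)$. If $0\in G$ and both fields vanish at $0$, then (4) says that their covariance matrices on $G$ satisfy $(1-\varepsilon)\Sigma\preceq\Sigma_n\preceq(1+\varepsilon)\Sigma$.

A *Monte Carlo design* is a random design whose pairs $(u_i,\lambda_i)$ are i.i.d. All probabilities below refer to the drawing of the design.

**2.3. Number of bands.** A set is $\delta$-separated if its points are at mutual distances at least $\delta$. Choose sets $G_j\subset G_{j+1}\subset G$, $j\in\mathbb Z$, such that $G_j$ is a maximal $2^{-j}$-separated subset of $G$. They are built greedily, starting from a single site when $2^{-j}$ exceeds the diameter of $G$. Define
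$$M(u)=\max_{j\in\mathbb Z}\ \max_{t\in\mathbb R}\ \#\{x\in G_j:\ |x\cdot u-t|\le2^{-j}\},\qquad \overline M=\int_{\mathbb S}M\,d\sigma .\tag{5}$$
We have $1\le M\le N$, and $M$ does not depend on the field.

**Theorem 2.1.** *Assume (H1), and let $G$ be any set of $N\ge2$ sites. Draw $u_1,\dots,u_n$ independently from the law $M(u)\sigma(du)/\overline M$, and set $\lambda_i=\overline M/(nM(u_i))$. This design is $\varepsilon$-faithful on $G$ with probability at least $1-1/N$ as soon as*
$$n\ge C\varepsilon^{-2}\,\overline M\log N ,$$
*where $C$ depends only on $d$ and $K$. Moreover, $\overline M\le C_d\,\kappa_d(N)$, where $C_d$ depends only on $d$.*

No assumption is made on the diameter or the separation of $G$. Under (H2), these quantities enter through a logarithm.

**Theorem 2.2.** *Assume (H2). Let $G$ be a set of $N\ge2$ sites whose mutual distances lie in $[1/\Delta,\Delta]$. If*
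$$n\ge C\varepsilon^{-2}\sqrt N\,\log^{9/2}(N\Delta),$$
*where $C$ depends only on $f$, then some Monte Carlo design with $n$ bands is $\varepsilon$-faithful on $G$ with probability at least $1-1/N$.*

The lower bounds hold for each field of either class.

**Theorem 2.3.** *Assume (H1) or (H2), and fix $\varepsilon\in(0,1)$. There is $b>0$, depending only on $f$ and $\varepsilon$, such that the following holds for all large $N$.*

(i) *There is a set $G^*$ of $N$ sites on which every $\varepsilon$-faithful design has at least $b\,\kappa_d(N)$ bands.*

(ii) *Every Monte Carlo design which is $\varepsilon$-faithful on $G^*$ with probability at least $1/2$ has at least $b\,\kappa_d(N)\log N$ bands.*

(iii) *For every random design with at most $bN$ bands, whatever its joint law, there is a nonrandom set of $N$ sites on which it is $\varepsilon$-faithful with probability less than $1/2$.*

*In all these sets, the mutual distances lie in $[1/N,N]$.*

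Under (H1) and for fixed $\varepsilon$, Theorems 2.1 and 2.3(ii) match up to a constant factor. Theorem 2.1 is proved in Section 3, Theorem 2.3 in Section 4, and Theorem 2.2 in Appendix A. The letter $C$ denotes constants which may change from line to line and never depend on the sites.

## 3. Selection of bands

**3.1. Random selection.** We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in the following form. Let $B_1,\dots,B_n$ be independent random symmetric matrices of order at most $N$, with $0\preceq B_i\preceq RI$ and $\sum_i\mathbb EB_i=I$. Then, for $0<\varepsilon<1$,
$$\mathbb P\Big(\Big\|\sum_iB_i-I\Big\|>\varepsilon\Big)\le2Ne^{-\varepsilon^2/(3R)} .$$
The next lemma is a standard consequence.

**Lemma 3.1.** *Let $\tau>0$ be a function on $\mathbb S$ with $T=\int\tau\,d\sigma<\infty$. Assume that $Q_u(a)\le\tau(u)Q(a)$ for all $u$ and all contrasts $a$. Draw the $u_i$ independently from $\tau\sigma/T$, and set $\lambda_i=T/(n\tau(u_i))$. If $n\ge9\varepsilon^{-2}T\log N$, the design is $\varepsilon$-faithful on $G$ with probability at least $1-1/N$.*

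*Proof.* The form $Q$ is positive definite on contrasts, since $\hat a$ is analytic and $f>0$ on a set of positive measure. Let $B_i$ be the matrix of $\lambda_iQ_{u_i}$ in a $Q$-orthonormal basis. Then $0\preceq B_i\preceq(T/n)I$, and $\mathbb EB_i=I/n$ by (3). Hence (4) fails with probability at most $2N\cdot N^{-3}\le1/N$. □

**3.2. Contribution of one band.** We now show that $\tau$ can be taken proportional to $M$. The idea is that a function of $x\cdot u$ may be cut off away from the sites without changing its values on them.

**Proposition 3.2.** *Under (H1), there is $C=C(d,K)$ such that $Q_u(a)\le CM(u)Q(a)$ for all $u\in\mathbb S$ and all contrasts $a$.*

*Proof.* Fix an integer $m$ with $2m>d$ and $4^m\ge2K$. For $j\in\mathbb Z$, put $I_j=\int_{|\rho|\le2^j}|\hat a(\rho u)|^2d\rho$. We first prove that
$$2^{j(d-1)}I_j\le CM(u)\int_{\mathbb R^d}|\hat a(\xi)|^2(1+2^{-j}|\xi|)^{-2m}d\xi .\tag{6}$$

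Write $\delta=2^{-j}$. Let $\chi$ be the indicator of $\bigcup_{x\in G_j}B(x,2\delta)$, convolved with a standard mollifier supported in $B(0,\delta)$. Every site is within $\delta$ of $G_j$, so $\chi=1$ on $G$. Moreover $|\partial^\alpha\chi|\le C\delta^{-|\alpha|}$ for $|\alpha|\le m$, and $\chi$ is supported in the closed balls of radius $3\delta$ centered on $G_j$. By (5), a hyperplane orthogonal to $u$ meets at most $3M(u)$ of these balls. It therefore meets the support of $\chi$ in a set of area at most $CM(u)\delta^{d-1}$.

Set
$$g(t)=\int_{|\rho|\le2^j}\hat a(\rho u)e^{i\rho t}d\rho,\qquad \Phi(x)=\chi(x)\,g(x\cdot u).$$
By Plancherel's theorem, $\|g^{(k)}\|_2^2\le2\pi\delta^{-2k}I_j$. Using Leibniz's rule and integrating first over the hyperplanes orthogonal to $u$, we get $\|\partial^\alpha\Phi\|_2^2\le C\delta^{-2|\alpha|}M(u)\delta^{d-1}I_j$ for $|\alpha|\le m$. Thus
$$\int|\hat\Phi(\xi)|^2(1+\delta|\xi|)^{2m}d\xi\le CM(u)\delta^{d-1}I_j .$$
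On the other hand, since $\chi=1$ on $G$,
$$I_j=\sum_xa_xg(x\cdot u)=\sum_xa_x\Phi(x)=(2\pi)^{-d}\int\hat\Phi(\xi)\,\overline{\hat a(\xi)}\,d\xi .$$
The Cauchy–Schwarz inequality gives (6).

Now let $w_j=F(2^j)-F(2^{j+1})\ge0$. The integrability condition on $f$ forces $F$ to tend to $0$ at infinity. If $2^{k-1}<\rho\le2^k$, then $\sum_{j\ge k}w_j=F(2^k)$ lies between $F(\rho)/K$ and $F(\rho)$, and $w_{k-l}\le K^lF(\rho)$ for $l\ge1$. Consequently
$$F(\rho)\le K\sum_jw_j\mathbf 1_{\rho\le2^j},\qquad \sum_jw_j(1+2^{-j}\rho)^{-2m}\le F(\rho)\Big(1+\sum_{l\ge1}K^l4^{-m(l-1)}\Big)\le CF(\rho).$$
The first inequality gives $Q_u(a)\le C\sum_jw_j2^{j(d-1)}I_j$. By (6) and the second inequality, this is at most $CM(u)Q(a)$. □

**3.3. A maximal inequality over all scales.** It remains to estimate $M$. Summing a one-scale estimate over $j$ would lose a power of $N$. Instead, we arrange for each site to be charged at only $O(\log N)$ scales, and for the full one-scale estimate to be applied to it only once.

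**Proposition 3.3.** *For every set of $N\ge2$ sites, $\|M\|_{L^2(\sigma)}\le C_d\,\kappa_d(N)$.*

*Proof.* For a finite set $A$, write $\hat A(\xi)=\sum_{x\in A}e^{-ix\cdot\xi}$. We use two classical estimates. First, the function $8t^{-2}\sin^2(t/2)$ majorizes $\mathbf 1_{[-1,1]}$, and its Fourier transform is bounded and supported in $[-1,1]$. Hence, for all $t$,
$$\#\{x\in A:|x\cdot u-t|\le2^{-j}\}\le C\,2^{-j}\int_0^{2^j}|\hat A(\rho u)|\,d\rho .\tag{7}$$
Second, if $A$ is $1/R$-separated, then
$$\int_{\mathbb S}\int_0^R|\hat A(\rho u)|^2\rho^{d-1}d\rho\,\sigma(du)\le CR^d\,\#A .\tag{8}$$
This follows from Plancherel's theorem applied to the indicator of the disjoint balls $B(x,1/(2R))$, $x\in A$.

Let $k=\lceil\log_2N\rceil$. At scale $j$, we count separately the sites of $G_{j-k}$ and those of $G_j\setminus G_{j-k}$.

*Sites of $G_{j-k}$.* Let $P(u)$ be the number of ordered pairs of distinct sites of $G$ with $|(x-y)\cdot u|\le2|x-y|/N$. A given pair is counted for a set of directions of measure at most $C/N$, so $\int P\,d\sigma\le CN$. Two sites of $G_{j-k}$ lying in a slab $\{|x\cdot u-t|\le2^{-j}\}$ form such a pair. This slab therefore contains at most $1+\sqrt{P(u)}$ sites of $G_{j-k}$, whatever $j$ and $t$.

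*Sites of $A=G_j\setminus G_{j-k}$.* Put $D_i=G_i\setminus G_{i-1}$ and $A_{l,p}=G_l\setminus G_{l+p-k}$ for $0\le p<k$. Define
$$U_{l,p}(u)=2^{-l}\int_{2^{l-1}}^{2^l}|\hat A_{l,p}(\rho u)|\,d\rho,\qquad V_i(u)=2^{-i}\int_0^{2^i}|\hat D_i(\rho u)|\,d\rho .$$
In the integral in (7), we use $|\hat A|\le N\le2^k$ on the range $\rho\le2^{j-k}$. On the range $2^{l-1}<\rho\le2^l$, where $j-k<l\le j$, we split $A$ into $A_{l,j-l}$ and the sets $D_i$ with $l<i\le j$. This gives
$$2^{-j}\int_0^{2^j}|\hat A(\rho u)|\,d\rho\le1+\sum_{p=0}^{k-1}2^{-p}U_{j-p,p}(u)+\sum_{i\le j}2^{i-j}V_i(u).$$

Taking the supremum over $j$ and $t$ in both counts, we obtain
$$M\le C\Big[1+\sqrt P+\sum_{p=0}^{k-1}2^{-p}\Big(\sum_lU_{l,p}^2\Big)^{1/2}+\Big(\sum_iV_i^2\Big)^{1/2}\Big].\tag{9}$$

The set $A_{l,p}$ is $2^{-l}$-separated, so the Cauchy–Schwarz inequality and (8) give $\int U_{l,p}^2\,d\sigma\le C\,\#A_{l,p}$. For fixed $p$, a site belongs to $A_{l,p}$ for at most $k$ values of $l$. Hence
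$$\sum_l\int U_{l,p}^2\,d\sigma\le CkN\le C\kappa_d(N)^2 .$$

The set $D_i$ is $2^{-i}$-separated; let $n_i=\#D_i$. We cut the integral defining $V_i$ at $\rho=2^iN^{-1/d}$. Below this value we use $|\hat D_i|\le n_i$. Above it we use the Cauchy–Schwarz inequality with weight $\rho^{d-1}$, and then (8). We find
$$\int V_i^2\,d\sigma\le C\Big(n_i^2N^{-2/d}+n_i\int_{N^{-1/d}}^1\rho^{1-d}d\rho\Big).$$
The last integral equals $\frac12\log N$ if $d=2$, and is at most $N^{1-2/d}$ if $d\ge3$. Since $\sum_in_i\le N$, we get $\sum_i\int V_i^2\,d\sigma\le C\kappa_d(N)^2$. The result follows from (9). □

*Proof of Theorem 2.1.* By Proposition 3.2, Lemma 3.1 applies with $\tau=CM$. Proposition 3.3 gives $\overline M\le\|M\|_{L^2(\sigma)}\le C_d\kappa_d(N)$. □

## 4. Unfavorable sites

This section is devoted to the proof of Theorem 2.3. We show that a thin plate of sites of radius $r$ requires, for most orientations, a band within an angle of order $1/r$ of its normal. We then pack plates of all orientations into a small set. In the plane this is done with a Besicovitch set, as in the counterexample of Fefferman (1971).

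**4.1. Plates.** Under either assumption we can write
$$c(u)F_-(\rho)\le f(\rho u)\le c(u)F_+(\rho),\qquad u\in\mathbb S,\ \rho>0,$$
where $F_-$ is positive and nonincreasing, and $\int_0^\infty\min(1,\rho^2)F_+(\rho)\rho^{d-1}d\rho<\infty$. Under (H1), take $c\equiv1$ and $F_\pm=K^{\pm1}F$. Under (H2), take the minimum and the maximum of $\rho^{-2H_1-2}$ and $\rho^{-2H_2-2}$. Fix a closed cap $\mathbb S_1\subset\mathbb S$ of positive measure such that $c$ is bounded away from zero on a neighborhood of it. Let $\sigma_1$ be the uniform probability on $\mathbb S_1$.

Let $L\ge1$ be an integer and let $r\ge1$. A *plate with normal $v$* is the set of all points of $L^{-1}\mathbb Z^d$ within distance $3d$ of some disc $\{z+y:\ y\perp v,\ |y|\le r\}$. We write
$$\operatorname{dist}(u,v)=\min(|u-v|,|u+v|),\qquad\Gamma_v=\{u\in\mathbb S:\operatorname{dist}(u,v)\le L/r\}.$$

**Lemma 4.1.** *There are constants $b_1,C_1>0$ and a sequence $\gamma_L\to0$, depending only on $f$ and $\varepsilon$, with the following property. For every $L$ and every large $r$, there is a jointly measurable function $e_v(u)\ge0$, vanishing for $u\in\Gamma_v$, such that*
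$$\int e_v(u)\,\sigma_1(dv)\le\gamma_L\,c(u)\quad\text{for all }u\in\mathbb S,\tag{10}$$
*and every design which is $\varepsilon$-faithful on a set containing a plate with normal $v\in\mathbb S_1$ satisfies*
$$\sum_i\lambda_ic(u_i)\le C_1,\qquad\text{and}\qquad\sum_i\lambda_ie_v(u_i)\ge b_1\ \text{ if no }u_i\text{ lies in }\Gamma_v .\tag{11}$$

*Proof.* Constants in this proof do not depend on $L$ or $r$. Let $\omega(\xi)=\sum_{p=1}^d|e^{i\xi_p}-1|^2$. This function is $2\pi\mathbb Z^d$-periodic, is at most $C\min(1,|\xi|^2)$, and is at least $|\xi|^2/C$ for $|\xi|\le1$.

A plate contains a point together with its $d$ translates by the coordinate vectors. Summing (4) over the $d$ corresponding increments gives
$$\sum_i\lambda_i\int_{\mathbb R}\omega(\rho u_i)f(\rho u_i)|\rho|^{d-1}d\rho\le C\int\omega f<\infty .$$
Each integral on the left is at least $c(u_i)/C$. This proves the first part of (11).

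For the second part, we build contrasts on the plate. Fix a smooth $\varphi\ge0$ with integral $1$, supported in the unit ball. Then $|\hat\varphi|\ge\cos1$ on the unit ball. Let $A_v$ be the linear map which fixes $v$ and multiplies $v^\perp$ by $r$. Let $\mathcal L$ be the finite-difference operator with symbol $\omega$, and set
$$\psi=r^{-(d-1)/2}\,\mathcal L^d\big[\varphi(A_v^{-1}(\cdot-z))\big],\qquad p_v(\xi):=|\hat\psi(\xi)|^2=r^{d-1}\omega(\xi)^{2d}\,|\hat\varphi(A_v\xi)|^2 ,$$
where $z$ is the center of the disc. For $y\in[0,1/L]^d$, the numbers $a^y_x=L^{-d}\psi(x+y)$, $x\in L^{-1}\mathbb Z^d$, vanish outside the plate. They sum to zero, because $\mathcal L$ takes differences along $\mathbb Z^d\subset L^{-1}\mathbb Z^d$. By Poisson's formula,
$$\widehat{a^y}(\xi)=\sum_{k\in\mathbb Z^d}\hat\psi(\xi+2\pi Lk)\,e^{iy\cdot(\xi+2\pi Lk)} .$$
The mean of $|\widehat{a^y}(\xi)|^2$ over $y$ is therefore $P_v(\xi)=\sum_kp_v(\xi+2\pi Lk)$, which does not depend on $z$. Define
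$$e_v(u)=\mathbf 1_{u\notin\Gamma_v}\,\frac{|\mathbb S|}2\int_{\mathbb R}P_v(\rho u)f(\rho u)|\rho|^{d-1}d\rho .$$

If no $u_i$ lies in $\Gamma_v$, averaging (4) over $y$ gives $\sum_i\lambda_ie_v(u_i)\ge(1-\varepsilon)\int p_vf$. Consider the cylinder
$$\{\xi:\ 1/4\le\xi\cdot v\le1/2,\ \ |\xi-(\xi\cdot v)v|\le1/(2r)\}.$$
Its volume is of order $r^{1-d}$. On it we have $p_v\ge r^{d-1}/C$, and also $f\ge1/C$ when $v\in\mathbb S_1$ and $r$ is large. This proves the second part of (11).

It remains to prove (10). We have $|A_v(\rho u)|\ge|\rho|$ and $|A_v(\rho u)|\ge r|\rho|\operatorname{dist}(u,v)/\sqrt2$. The rapid decay of $\hat\varphi$ then gives
$$p_v(\rho u)\le Cr^{d-1}\omega(\rho u)^{2d}\,(1+|\rho|)^{-d-1}\big(1+r|\rho|\operatorname{dist}(u,v)\big)^{-d}.$$
Integrating in $v$, we get for every $t\ge0$
$$\int_{\operatorname{dist}(u,v)\ge t/r}p_v(\rho u)\,\sigma(dv)\le\frac{C\,\omega(\rho u)^{2d}\,|\rho|^{1-d}}{(1+|\rho|)^{d+1}(1+t|\rho|)}\le\frac{C\,\omega(\rho u)}{(1+t)(1+|\rho|)^{d+1}} .$$
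We apply this with $t=L$ to the term $k=0$ of $P_v$. For the other terms we apply it with $t=0$ at the point $\rho u+2\pi Lk$. By the periodicity of $\omega$,
$$\int\mathbf 1_{u\notin\Gamma_v}P_v(\rho u)\,\sigma(dv)\le C\omega(\rho u)\Big[\frac1L+\sum_{k\ne0}(1+|\rho u+2\pi Lk|)^{-d-1}\Big]\le C\min(1,\rho^2)\Big[\frac1L+\mathbf 1_{|\rho|>L}\Big].$$
Thus (10) holds with $\gamma_L=C\big(L^{-1}+\int_L^\infty F_+(\rho)\rho^{d-1}d\rho\big)$. □

From now on we fix $L$ so that $C_1\gamma_L\le10^{-3}b_1$, and constants may depend on $L$. Let $s=C_2r^{1-d}$, where $C_2$ is such that every closed ball of radius $2L/r$ for the distance $\operatorname{dist}$ has $\sigma_1$-measure at most $s$. By (10) and Markov's inequality, every design with $n$ bands satisfies
$$\sigma_1\{v:\ (11)\text{ holds}\}\le ns+10^{-3}.\tag{12}$$

**4.2. Arbitrary designs.** We construct a set of at most $N$ sites which contains a plate with every normal, with $r^{d-1}$ of order $\kappa_d(N)$.

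For $d\ge3$, take the points of $L^{-1}\mathbb Z^d$ in the closed ball of radius $r+3d$ centered at $0$. There are at most $Cr^d$ of them, so $r$ can be a small multiple of $N^{1/d}$.

For $d=2$, we use the following result of Keich (1999). There is a compact set $\mathcal K\subset\mathbb R^2$, containing a unit segment in every direction, whose $\delta$-neighborhood has area at most $C/\log(1/\delta)$ for all small $\delta$. Take the points of $L^{-1}\mathbb Z^2$ within distance $6$ of $2r\mathcal K$. There are at most $Cr^2/\log r$ of them, so $r$ can be a small multiple of $\sqrt{N\log N}$.

In both cases we add points of $L^{-1}\mathbb Z^d\cap B(0,N/2)$ until there are exactly $N$, and call the resulting set $G^*$. Note that $1/s$ is of order $\kappa_d(N)$.

*Proof of Theorem 2.3(i).* If a design is $\varepsilon$-faithful on $G^*$, then (11) holds for every $v\in\mathbb S_1$. By (12), $n\ge1/(2s)$. □

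*Proof of Theorem 2.3(iii).* A single plate has at most $Cr^{d-1}$ points. Here we therefore take for $r$ a small multiple of $N^{1/(d-1)}$, so that $1/s$ is of order $N$. Consider a random design with $n\le1/(4s)$ bands. By (12) and Fubini's theorem, there is $v\in\mathbb S_1$ for which (11) holds with probability less than $1/2$. It suffices to take the plate with normal $v$ centered at $0$, completed to $N$ sites as above. □

**4.3. Monte Carlo designs.** The extra logarithm comes from the caps $\Gamma_v$ that independent directions leave empty.

*Proof of Theorem 2.3(ii).* Let $r$ and $s$ be those of $G^*$. Suppose that a Monte Carlo design with $n\le\log(1/s)/(16s)$ bands is $\varepsilon$-faithful on $G^*$ with probability at least $1/2$. We derive a contradiction for large $N$.

Put $\lambda_i'=\lambda_i\mathbf 1\{\lambda_ic(u_i)\le C_1\}$ and $T=\sum_i\lambda_i'c(u_i)$. When the design is faithful, (11) shows that $\lambda_i'=\lambda_i$ for all $i$ and $T\le C_1$. Since $\operatorname{Var}T\le C_1\mathbb ET$, Chebyshev's inequality forces $\mathbb ET\le8C_1$.

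Define $m_v=n\,\mathbb E[\lambda_1'e_v(u_1)]$ and $\pi_v=\mathbb P(u_1\in\Gamma_v)$. Their $\sigma_1$-averages are at most $8C_1\gamma_L$ and $s$, respectively. Hence the conditions
$$m_v\le32C_1\gamma_L,\qquad\pi_v\le4s$$
hold on a set of $\sigma_1$-measure at least $1/2$. In this set, choose a maximal family $v_1,\dots,v_J$ with mutual distances greater than $2L/r$. Then $J\ge1/(2s)$, and the sets $\Gamma_{v_j}$ are disjoint.

Let $I_j$ be the indicator that no $u_i$ falls in $\Gamma_{v_j}$, and let $Z=\sum_jI_j$. For $s\le1/8$ we have $\mathbb EI_j\ge e^{-8sn}\ge\sqrt s$, so $\mathbb EZ\ge1/(2\sqrt s)$. The $I_j$ have nonpositive covariances, because $1-\pi-\pi'\le(1-\pi)(1-\pi')$. Thus $\operatorname{Var}Z\le\mathbb EZ$, and
$$\mathbb P(Z<\mathbb EZ/2)\le8\sqrt s .$$

Finally, let $W=\sum_jI_j\sum_i\lambda_i'e_{v_j}(u_i)$. Since $e_v$ vanishes on $\Gamma_v$, independence gives
$$\mathbb EW=\sum_j(1-\pi_{v_j})^{n-1}m_{v_j}\le64C_1\gamma_L\,\mathbb EZ .$$
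When the design is faithful, $W\ge b_1Z$ by (11). The probability that it is faithful is therefore at most
$$8\sqrt s+\mathbb P(W\ge b_1\mathbb EZ/2)\le8\sqrt s+128\,C_1\gamma_L/b_1\le8\sqrt s+0.128 .$$
This is less than $1/2$ for large $N$. Hence $n>\log(1/s)/(16s)$, which is of order $\kappa_d(N)\log N$. □

## 5. Applications

**5.1. Filters and kriging.** The ordinary kriging variance of $X(x)$ from other sites is the minimum of $Q(a)$ over the contrasts with $a_x=1$ and a prescribed support. A faithful design thus reproduces all kriging variances within $G$ at once, up to a factor $1\pm\varepsilon$.

Faithfulness also gives a coupling. By (4), the form $Q-(1+\varepsilon)^{-1}\sum_i\lambda_iQ_{u_i}$ lies between $0$ and $2\varepsilon Q$. The increments of $X$ on $G$ therefore have the law of those of $(1+\varepsilon)^{-1/2}X_n+X'$, where $X'$ is an independent Gaussian vector which carries at most a fraction $2\varepsilon$ of the variance of each contrast.

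**5.2. Grids and drill holes.** Assume (H1). If the diameter of $G$ is at most $C_0N^{1/d}$ times its smallest distance, a volume count gives $M\le CN^{1-1/d}$ in every direction, with $C=C(d,C_0)$. Lemma 3.1 then applies with a constant $\tau$. So $O(\varepsilon^{-2}N^{1-1/d}\log N)$ uniformly random directions with equal weights suffice. In the plane, a square grid is thus strictly easier for Monte Carlo designs than the set $G^*$.

Since $M\le N$ in all cases, $O(\varepsilon^{-2}N\log N)$ uniformly random directions suffice for any given sites. Theorem 2.3(iii) is therefore sharp up to one logarithm.

Suppose next that the sites lie on $q$ straight lines, such as drill holes or transects. A line with unit direction $w$ contributes at most $\min(N,1+2/|u\cdot w|)$ to the count in (5). Hence $\overline M\le Cq\log N$, and $O(\varepsilon^{-2}q\log^2N)$ bands suffice, however the lines are sampled.

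**5.3. Energy distances.** For the fractional Brownian field of index $1/2$, the form $Q(a)$ is proportional to $-\sum_{x,y}a_xa_y|x-y|$. When $a$ is the difference of two probability measures on $G$, this is their energy distance, and $Q_u(a)$ is proportional to the energy distance of their projections on $u$. By Theorem 2.1, a single weighted family of $O(\varepsilon^{-2}\kappa_d(N)\log N)$ projections gives the energy distance between all pairs of probability measures on $G$, with relative error $\varepsilon$.

## 6. Conclusion

We have shown that about $N^{1-1/d}$ turning bands reproduce the variances of all contrasts of $N$ arbitrary sites, provided that the directions are adapted to the sites. For Monte Carlo designs under (H1), the worst-case order is exactly $\sqrt N\log^{3/2}N$ in the plane and $N^{1-1/d}\log N$ in higher dimensions.

For arbitrary designs, a factor $\log N$ remains between our upper and lower bounds. We do not claim that the logarithmic exponent in Theorem 2.2 is sharp, and we do not know whether that theorem holds for every measurable topothesy function. Finally, our results count bands; the cost of simulating one band process at the projected sites is a separate, one-dimensional question.

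## Appendix A: proof of Theorem 2.2

The cutoff used in Proposition 3.2 spreads the spectrum of a band over all directions. This is not allowed under (H2), since $f$ may vanish or decay faster in some of them. We need a cutoff which equals $1$ at the sites and has a small spectrum.

**A.1. A band-limited cutoff.** The function below is the proportion of the variance of a band-limited stationary field that is explained by kriging from $G$. Its integral is computed by a trace argument, as in the density theorems of Landau (1967).

**Lemma A.1.** *For any $N$ sites in $\mathbb R^2$, there is a continuous $\chi:\mathbb R^2\to[0,1]$ such that $\chi=1$ on $G$, $\int\chi\le CN$, and $\hat\chi$ is supported in $\{|\xi|\le1/6\}$.*

*Proof.* Consider the subspace of $L^2(\mathbb R^2)$ of functions with spectrum in $\{|\xi|\le1/12\}$. Its reproducing kernels $k_y$ all have the same squared norm $k_0$. Let $\Pi$ be the orthogonal projection on the span of $\{k_x:x\in G\}$, and let $(\psi_l)$ be an orthonormal basis of this span. Put
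$$\chi(y)=k_0^{-1}\|\Pi k_y\|_2^2=k_0^{-1}\sum_l|\psi_l(y)|^2 .$$
The first expression shows that $0\le\chi\le1$ and that $\chi=1$ on $G$. The second shows that $\int\chi\le N/k_0$ and gives the support of $\hat\chi$. □

**A.2. An estimate on one frequency cell.**

**Lemma A.2.** *Let $J$ be a bounded interval of positive length, $J'$ its middle third, and $R>0$. For any $N\ge2$ sites in $\mathbb R^2$, there is a measurable function $\tau_{J,R}\ge0$ on $J'$ with $\int_{J'}\tau_{J,R}\le C\sqrt{N\log N}$, where $C$ is absolute, such that for all $s\in J'$ and $a\in\mathbb R^G$,*
$$\int_R^{2R}|\hat a(\rho,\rho s)|^2d\rho\le\tau_{J,R}(s)\int_J\int_{R/2}^{3R}|\hat a(\rho,\rho s')|^2\,d\rho\,ds' .\tag{13}$$

*Proof.* If $J$ has endpoints $\alpha$ and $\alpha+w$, replace each site $(x_1,x_2)$ by $R(x_1+\alpha x_2,\,wx_2)$. This reduces the statement to $J=[0,1]$ and $R=1$.

Let $\chi$ be given by Lemma A.1. Fix $s\in[1/3,2/3]$, call $I$ the left-hand side of (13), and set
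$$g(t)=\int_1^2\hat a(\rho,\rho s)e^{i\rho t}d\rho,\qquad\Phi(x)=\chi(x)\,g(x_1+sx_2).$$
The spectrum of $\Phi$ is within $1/6$ of the segment $\{(\rho,\rho s):1\le\rho\le2\}$. It thus lies in the trapezoid $\{1/2\le\xi_1\le3,\ 0\le\xi_2\le\xi_1\}$. As in Proposition 3.2,
$$I=\sum_xa_x\Phi(x)\le C\|\Phi\|_2\Big(\int_0^1\int_{1/2}^3|\hat a(\rho,\rho s')|^2d\rho\,ds'\Big)^{1/2}.$$

The function $t\mapsto\int\chi(t-sx_2,x_2)\,dx_2$ has Fourier transform $\rho\mapsto\hat\chi(\rho,\rho s)$. It is therefore bounded almost everywhere by $m(s)=\int_0^1|\hat\chi(\rho,\rho s)|\,d\rho$. Since $\chi^2\le\chi$, we get $\|\Phi\|_2^2\le m(s)\|g\|_2^2=2\pi m(s)I$. This proves (13) with $\tau_{J,R}=Cm$.

Finally, $|\hat\chi|\le CN$ and $\|\hat\chi\|_2^2\le C\int\chi\le CN$. Cutting the integral at $\rho=1/N$ gives
$$\int_0^1m(s)\,ds\le C+\Big(\int_{1/N}^1\frac{d\rho}\rho\Big)^{1/2}\Big(\int_0^1\!\!\int_0^1|\hat\chi(\rho,\rho s)|^2\rho\,d\rho\,ds\Big)^{1/2}\le C\sqrt{N\log N}.\qquad\square$$

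**A.3. A pointwise estimate.** The frequencies not covered by cells will be handled by a crude bound.

**Lemma A.3.** *Under the assumptions of Theorem 2.2, every contrast satisfies*
$$|\hat a(\xi)|^2\le C(N\Delta)^4\min(1,|\xi|^2)\,Q(a),\qquad\xi\in\mathbb R^2 .$$

*Proof.* Since $\sum_xa_x=0$ and $G$ has diameter at most $\Delta$, we have $|\hat a(\xi)|^2\le4N\Delta^2\min(1,|\xi|^2)\sum_xa_x^2$.

The function $c$ is bounded away from zero on some arc. For each $T\ge1$, there is therefore a disc $B(\xi_T,T)$ on which $f\ge T^{-4}/C$. Let $\varphi\ge0$ be a fixed smooth function with integral $1$, supported in the unit disc. Then
$$CT^2Q(a)\ge\int|\hat a(\xi_T+T\zeta)|^2\varphi(\zeta)\,d\zeta\ge\sum_xa_x^2-\sum_{x\ne y}|a_xa_y|\,|\hat\varphi(T(x-y))| .$$
For distinct sites, $|\hat\varphi(T(x-y))|\le C\Delta/T$. Taking for $T$ a large multiple of $N\Delta$, we obtain $\sum_xa_x^2\le C(N\Delta)^2Q(a)$. □

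**A.4. End of the proof.** Put $\ell=\log(N\Delta)$. By Lemma 3.1, it suffices to find $\tau$ such that
$$Q_u\le\tau(u)\,Q\ \text{ on contrasts},\qquad\int\tau\,d\sigma\le C\ell^3\sqrt{N\log N};\tag{14}$$
adding $1$ to $\tau$ makes it positive. We treat the directions $u$ parallel to $(1,s)$ with $|s|\le1$. The others follow by exchanging the coordinates. For these directions, $\sigma(du)$ is comparable to $ds$, and $Q_u(a)$ is comparable to
$$\int_0^\infty|\hat a(\rho,\rho s)|^2f(\rho,\rho s)\,\rho\,d\rho .\tag{15}$$

Let $\beta=\min(2H_1,2-2H_2)\in(0,1]$ and $Z=(N\Delta)^{4/\beta}$. By (H2), we can partition $[-1,1]$ into $O(\ell)$ intervals, some of which may be single points, on each of which:

- the oscillation of $h$ is at most $1/\ell$;
- either $c\le C/Z$, or $c$ is constant up to a fixed factor.

Take an interval of the second kind, with endpoints $\alpha<\alpha+w$. Consider the open subintervals $J$ of lengths $2^{-l}w$, $0\le l\le1+\log_2Z$, which share an endpoint with it. Their middle thirds cover it, except for two end pieces of length at most $w/Z$. Altogether we obtain $O(\ell^2)$ intervals $J$. Let $R$ run over the $O(\ell)$ powers of two in $[1/(2Z),Z]$.

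On the cell $\{(\rho,\rho s):R/2\le\rho\le3R,\ s\in J\}$, the density $f$ is constant up to a fixed factor. Indeed, $|\log|\xi||\le C\ell$ there, while $h$ oscillates by at most $1/\ell$. Lemma A.2 then gives, for $s\in J'$,
$$\int_R^{2R}|\hat a(\rho,\rho s)|^2f(\rho,\rho s)\,\rho\,d\rho\le C\tau_{J,R}(s)\,Q(a).$$

Let $\Omega$ be the set of points $(\rho,\rho s)$, with $\rho>0$ and $|s|\le1$, that are covered by none of these $O(\ell^3)$ estimates. At such a point, either $\rho\notin[1/Z,Z]$, or $c\le C/Z$, or $s$ belongs to a fixed set of measure at most $C/Z$. Hence
$$\int_\Omega\min(1,|\xi|^2)f(\xi)\,d\xi\le CZ^{-\beta}=C(N\Delta)^{-4}.$$
By Lemma A.3, the contribution of $\Omega$ to (15) is at most $\tau_0(s)Q(a)$, for a function $\tau_0$ with $\int_{-1}^1\tau_0\le C$.

Thus (14) holds with $\tau=C\big(\tau_0+\sum_{J,R}\mathbf 1_{J'}\tau_{J,R}\big)$. Since $\ell^3\sqrt{N\log N}\,\log N\le\sqrt N\,\ell^{9/2}$, Theorem 2.2 follows. □
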